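# When Are Optimal Time-Adaptive Repeated Significance Tests One-Sided?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Wiener process with drift $\theta$ is observed at no more than $M$ adaptively chosen times in order to test $\theta\le0$ against $\theta\ge1$. The usual optimal design minimizes expected duration, averaged over a prior $\pi$, subject to error probabilities $\alpha$ at $\theta=0$ and $\beta$ at $\theta=1$. We ask whether this design has interval continuation regions and whether it controls its errors on the composite hypotheses. For every $M\ge2$, the interval property holds at all $(\alpha,\beta)$ if and only if $\pi$ is carried by $[0,1]$.

When $\pi$ has support $[-K,1+K']$ with $K,K'\ge0$, $M\ge3$, and $\alpha\to0$ with $\log\beta/\log\alpha\to q\in(0,\infty)$, error control has a sharp threshold. If $K'/(1+K')<q<(1+K)/K$, both properties eventually hold exactly, for all such $M$ at once. If $q$ lies outside the closure of this range, then for each fixed $M$ one composite error probability exceeds its nominal value by a power of $1/\alpha$. Failure also occurs at conventional error rates. For fixed $M\ge2$ and $\alpha<\beta$ with $\alpha+\beta\le1/2$, the optimal test for the prior $N(1/2,\sigma^2)$ has power tending to zero at $\theta=\sqrt\sigma$ as $\sigma\to\infty$.

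*Key words and phrases:* adaptive design; backward induction; composite hypothesis; group-sequential test; interval continuation region; Kiefer–Weiss condition; size of an optimal test.

## 1 Introduction

The subject of this paper is the shape and the true error rates of optimal tests whose observation times depend on the data. Let $W(t)=W_0(t)+\theta t$, where $W_0$ is a standard Wiener process. The hypothesis $\theta\le0$ is to be tested against $\theta\ge\theta_1$. By Brownian scaling we take $\theta_1=1$.

### 1.1 Motivation

A standard way to design a sequential clinical trial is to fix the error probabilities at the two drifts $0$ and $1$ and to minimize a weighted average of the expected sample size. Hald (1975), Jennison (1987), Eales and Jennison (1992), and Barber and Jennison (2002) did this for prespecified look times. Schmitz (1993), Leifer and Slud (2002), Jennison and Turnbull (2006), and Pilz et al. (2019) allowed the look times to depend on the data. The weight often extends beyond $[0,1]$, a normal density being a common choice.

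The resulting design is meant to serve as a one-sided test. It should accept for small values of the statistic, reject for large ones, and continue in between. Its error bounds should hold throughout $\theta\le0$ and $\theta\ge1$. The optimization imposes neither property. With prespecified look times the first implies the second, by a monotone coupling of paths. That argument is unavailable when the look times depend on the path.

Interval continuation regions are known for Bayes tests with monotone losses (Sobel 1953; Brown, Cohen, and Strawderman 1979; in continuous time, Ekström and Vaicenavicius 2015). Leifer and Slud (2002, Section 6) pointed out that the Lagrange multipliers of the constrained problem destroy the monotonicity on which those proofs rest. They observed that the argument of Kiefer and Weiss (1957) covers priors carried by $[0,1]$. For other priors they found intervals in their two-look computations and proposed a condition to be checked at each look, but left the general question open.

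The closest work on composite error control is that of Brannath et al. (2024). They exhibited type I error inflation for the two-stage designs of Brannath and Bauer (2004), in which the first stage is given and the second sample size is dictated by a conditional power rule. Here no part of the design is prescribed. We show that full optimization can itself produce a test that is not one-sided, and we locate the threshold at which this begins.

### 1.2 Problem Formulation

An *$M$-look procedure* $\delta$ consists of finite increments $h_1,\dots,h_M\ge0$ and a decision $\chi\in\{0,1\}$, where $\chi=1$ denotes rejection. The look times are $\tau_j=h_1+\dots+h_j$, with $\tau_0=0$. Each $h_{j+1}$ is a measurable function of $W(\tau_1),\dots,W(\tau_j)$ and of an independent randomizing variable $U$, and $\chi$ is a measurable function of $U$ and all the observations. A zero increment ends the trial. Write $\nu$ for the number of looks taken and $\tau=\tau_M$ for the duration. For a probability measure $\pi$ on $\mathbb R$, put

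$$\alpha(\delta)=P_0(\chi=1),\qquad \beta(\delta)=P_1(\chi=0),\qquad r(\delta)=\int E_\theta\tau\;\pi(d\theta).$$

The pair $(\alpha(\delta),\beta(\delta))$ is the *strength* of $\delta$.

> **Problem P.** Given $\alpha,\beta>0$ with $\alpha+\beta<1$, minimize $r(\delta)$ over $M$-look procedures with $\alpha(\delta)\le\alpha$ and $\beta(\delta)\le\beta$.

This is the problem of Leifer and Slud (2002) when the loss is the trial time. Denote its value by $r_M(\alpha,\beta)$.

A procedure is *valid* if its *size* $\sup_{\theta\le0}P_\theta(\chi=1)$ equals $\alpha(\delta)$ and $\sup_{\theta\ge1}P_\theta(\chi=0)$ equals $\beta(\delta)$.

It is of *interval type* if at each look $j$ it almost surely accepts below one threshold, rejects above another, and continues between them. The thresholds depend only on $(j,\tau_j)$ and may be infinite.

Its first continuation region is *disconnected* if, given $U$, there are three disjoint open intervals of values of $W(\tau_1)$ such that it almost surely stops on the middle one and continues on the other two.

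The *reflection* $W(t)\mapsto t-W(t)$, $\theta\mapsto1-\theta$, $\chi\mapsto1-\chi$ interchanges the two hypotheses. Every result below therefore has a reflected version.

Throughout, $\phi$ is the standard normal density and $\bar\Phi$ its upper tail. The letters $c,C$ denote positive constants that may change from line to line.

### 1.3 Organization of the paper

Section 2 introduces the multipliers and gives three tools: a criterion for continuing, a criterion for stopping, and the equations of the last look. In Section 3, Theorem 3.1 shows that the Kiefer–Weiss support condition is necessary as well as sufficient for the interval property to hold at all strengths. That section also gives a criterion applicable to wider priors. Section 4 contains the main result, Theorem 4.1, which identifies the threshold for validity at small error rates. Section 5 treats diffuse normal priors at fixed error rates, and Section 6 discusses the scope of the results. Two proofs are deferred to the Appendix.

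## 2 Lagrange multiplier reformulation

Put $\ell_\theta(t,x)=e^{\theta x-\theta^2t/2}$ and $G=\int\ell_\theta\,\pi(d\theta)$. On the history through look $j$, the density of $P_\theta$ with respect to $P_0$ is $\ell_\theta(\tau_j,W(\tau_j))$. Hence null sets do not depend on $\theta$, and

$$r(\delta)=\sum_{j=0}^{M-1}E_0\big[h_{j+1}\,G(\tau_j,W(\tau_j))\big].\tag{1}$$

> **Problem L.** Given $\lambda_0,\lambda_1>0$, minimize the risk $r(\delta)+\lambda_0\alpha(\delta)+\lambda_1\beta(\delta)$ over $M$-look procedures.

The following lemma is proved in Appendix A.1.

**Lemma 2.1.** *Problems P and L have solutions. For each $(\alpha,\beta)$ there are $\lambda_0,\lambda_1>0$ such that*

$$r_M(\alpha',\beta')\ge r_M(\alpha,\beta)-\lambda_0(\alpha'-\alpha)-\lambda_1(\beta'-\beta)\quad\text{for all }\alpha',\beta'\in[0,1],\tag{2}$$

$$\lambda_0\le 2r_M(\alpha/2,\beta)/\alpha,\qquad \lambda_1\le 2r_M(\alpha,\beta/2)/\beta.\tag{3}$$

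*Every solution of Problem P has strength exactly $(\alpha,\beta)$ and solves Problem L with these multipliers. Conversely, if $\delta$ solves Problem L, so does every solution of Problem P at the strength of $\delta$.*

Conditioning a solution on $U$ yields nonrandomized procedures, almost all of which solve Problem L. We call these solutions its *components*. A component has a nonrandom first look time.

Define

$$a=\log\lambda_0,\qquad b=\log\lambda_1,\qquad w(t)=t/2+a-b.$$

At a state $(t,x)$, that is, when $W(t)=x$, put

$$g=e^{-a}G(t,x),\qquad y=e^{x-w(t)},\qquad \pi_{t,x}(d\theta)=\frac{\ell_\theta(t,x)}{G(t,x)}\,\pi(d\theta).$$

With $k$ looks remaining, the least remaining risk, in units of $\lambda_0$, is

$$V_k(t,x)=\min_\delta\Big\{\alpha(\delta)+y\beta(\delta)+g\int E_\theta\tau\;\pi_{t,x}(d\theta)\Big\},\tag{4}$$

the minimum being over $k$-look procedures. Backward induction gives, with $Z$ standard normal,

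$$V_0=\min(1,y),\qquad V_k=\min\Big\{V_0,\ \inf_{h>0}\big[hg+EV_{k-1}(t+h,x+\sqrt hZ)\big]\Big\}.\tag{5}$$

A solution of Problem L almost surely takes minimizing actions in (5). Thus it rejects only when $W(\tau)\ge w(\tau)$, accepts only when $W(\tau)\le w(\tau)$, and continues when $V_k<V_0$. Its next increment is at most $V_k/g$.

**Lemma 2.2.** *For $t>0$, we have $V_1<V_0$ in a neighborhood of $x=w(t)$. At every state,*

$$V_1\le g\Big\{1+\Big(\sqrt{2\log^+(1/g)}+\sqrt{2\log^+(y/g)}\Big)^2\Big\}.\tag{6}$$

*If $a,b\ge0$ and $x\le0$, then also*

$$V_1\le e^{-a}\{1+4(a+b)G\}.\tag{7}$$

**Proof.** For $z_0,z_1\ge0$, a single look of length $(z_0+z_1)^2$ attains error probabilities $\bar\Phi(z_i)\le\frac12e^{-z_i^2/2}$. The two square roots in (6) give that bound, and the choice $z_0=\sqrt{2a}$, $z_1=\sqrt{2b}$ gives (7). The choice $z_0=z_1=\sqrt h/2$ has risk $gh+(1+y)\bar\Phi(\sqrt h/2)$. This is continuous in $x$, and is less than $1$ when $y=1$ and $h$ is small. □

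**Lemma 2.3.** *However many looks remain, immediate stopping is the only optimal action if $y\ne1$ and*

$$g\int\frac{\pi_{t,x}(d\theta)}{(|\theta|+|1-\theta|)^2}>\frac{y}{2|y-1|}.\tag{8}$$

**Proof.** By reflection assume $y>1$. For a procedure in (4), let $p_\theta=P_\theta(\chi=0)$. The Kullback–Leibler divergence dominates the squared Hellinger distance, so

$$(\sqrt{p_\theta}-\sqrt{p_\eta})^2\le(\theta-\eta)^2E_\theta\tau/2.$$

Use this with $\eta=0$ and $\eta=1$, together with the inequality $(u+v)^2\le yu^2+yv^2/(y-1)$. For every $\theta$ we obtain

$$p_0-yp_1\le\frac{y}{2(y-1)}(|\theta|+|1-\theta|)^2E_\theta\tau .$$

If the procedure takes data with positive probability, (8) shows that its sampling cost exceeds $p_0-yp_1$. Its risk in (4) then exceeds $1$. □

The next lemma recasts the calculation in Lemma A.2 of Leifer and Slud (2002).

**Lemma 2.4.** *Suppose one look remains and the increment $h>0$ is optimal at $(t,x)$. Put $z=(w(t+h)-x)/\sqrt h$ and $z'=\sqrt h-z$, so that the conditional error probabilities are $\bar\Phi(z)$ and $\bar\Phi(z')$. Then*

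$$z'-z=\frac{2\log y}{\sqrt h},\qquad 2g\sqrt h=\phi(z)=y\phi(z'),\qquad zz'\ge-1.\tag{9}$$

*In particular, $z^2\le z\sqrt h+1$ and $z'^2\le z'\sqrt h+1$.*

**Proof.** The first identity and the equality $\phi(z)=y\phi(z')$ follow from the definitions. The derivative in $h$ of $gh+\bar\Phi(z)+y\bar\Phi(z')$ is $g-\phi(z)/(2\sqrt h)$. Since $dz/dh=z'/(2h)$, the second derivative is $\phi(z)(1+zz')/(4h^{3/2})$. At a minimum the first derivative vanishes and the second is nonnegative. □

## 3 Interval Continuation Regions

Consider the following property, required for all $k$ and all $t>0$.

> **(R)** If an action other than rejection is optimal at $(t,x)$, then $V_k(t,x')<1$ for all $x'<x$.

Under (R), rejection is uniquely optimal to the right of $\sup\{x:V_k(t,x)<1\}$ and is not optimal to its left. Hence (R) and its reflection together imply that every solution is of interval type.

**Theorem 3.1.** *Let $M\ge2$ and let $\pi$ be any prior. All solutions of Problem P, at all strengths, are of interval type if and only if $\pi([0,1])=1$.*

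*If $\pi((-\infty,0))>0$, there is a sequence of strengths tending to $(0,0)$ along which every solution has a disconnected first continuation region and*

$$\int_{\theta<0}P_\theta(\chi=0)\,\pi(d\theta)\to0.$$

*In particular, the size tends to $1$ along this sequence.*

**Proof.** Sufficiency is the Kiefer–Weiss argument. Suppose $\pi$ is carried by $[0,\infty)$. An optimal procedure in (4) other than immediate rejection has $\beta(\delta)>0$. Its risk is therefore strictly increasing in $x$, which gives (R). Reflection handles the other side.

For necessity it suffices, by reflection, to prove the second assertion. Take $a=\sqrt b$, let $b\to\infty$, and write $\pi_0=\pi(\{0\})$.

Consider the test that looks at time $t=b^{3/4}$ and rejects if $|W(t)|\ge\sqrt{2at}$. Otherwise it applies to a fresh increment the one-look test with $z_0=\sqrt{2a}$ and $z_1=\sqrt{2b}$. For each $\theta\ne0$ the probability of a second look tends to zero. The risk of this test in Problem L is therefore at most $(2\pi_0+o(1))b$.

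It follows that any solution of Problem L has strength tending to $(0,0)$. It accepts only when $W(\tau)\le\tau/2+a-b$, and $\sup_{t\le2b}|W(t)-\theta t|=o(b)$ in $P_\theta$-probability. For fixed $\theta\le0$ and $\epsilon>0$, therefore,

$$P_\theta\Big(\chi=0,\ \tau\le\frac{(2-\epsilon)b}{1+2|\theta|}\Big)\to0.$$

At $\theta=0$ this gives $E_0\tau\ge(2-o(1))b$. Comparison with the test above yields $\int_{\theta\ne0}E_\theta\tau\,\pi(d\theta)=o(b)$. The last display and Markov's inequality then give $\int_{\theta<0}P_\theta(\chi=0)\,\pi(d\theta)\to0$.

Applied to components, these bounds show that $0<\tau_1=o(b)$ uniformly. At time $\tau_1$, Lemma 2.2 forces continuation near $x=w(\tau_1)=-b+o(b)$, and (7) forces it near $x=0$. For $|x+b/2|<1$ we have $y\ge2$, and the left side of (8) is at least $e^{cb}$ because $\pi$ charges a compact subset of $(-\infty,0)$. The procedure rejects there, so its first continuation region is disconnected.

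Finally, take the strength of any one solution of Problem L. Both coordinates are positive, since $P_0$ and $P_1$ have the same null sets. Lemma 2.1 transfers the conclusions to all solutions of Problem P at that strength. □

For wider priors, $V_k$ need not be monotone in $x$. The next result replaces monotonicity by a weaker inequality that survives backward induction. Its hypothesis involves only the one-look risk.

**Proposition 3.1.** *Let $\pi$ have compact support in $[-K,\infty)$, where $K>0$, and let $m(t,x)$ be the mean of $\pi_{t,x}$. Suppose that, for some $\kappa>0$ and all $t>0$,*

$$m(t,x)\le\kappa\quad\Longrightarrow\quad V_1(t,x)\le\frac{\kappa}{K+\kappa}.\tag{10}$$

*Then (R) holds.*

**Proof.** We show by induction that $F_k=e^{-\kappa x}(1-V_k)$ is nonincreasing in $x$. This is clear for $k=0$. Let $k\ge1$. Since $m=\partial_x\log g$ is nondecreasing in $x$, it is enough to treat the sets $\{m\le\kappa\}$ and $\{m\ge\kappa\}$ separately.

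By (4), $V_k$ is locally Lipschitz in $x$ and $e^{Kx}V_k$ is nondecreasing. Also $V_k\le V_1$. On $\{m\le\kappa\}$, (10) therefore gives, almost everywhere,

$$-e^{\kappa x}\partial_xF_k=\kappa(1-V_k)+\partial_xV_k\ge\kappa-(K+\kappa)V_k\ge0.$$

By (5), $F_k$ is the supremum of $F_0$ and the functions

$$Q_h(x)=E\big[e^{\kappa\sqrt hZ}F_{k-1}(t+h,x+\sqrt hZ)\big]-he^{-\kappa x}g .$$

On $\{m\ge\kappa\}$ the function $e^{-\kappa x}g$ is nondecreasing, so each $Q_h$ is nonincreasing. This completes the induction.

Property (R) is now immediate at points where $V_k<1$ or where acceptance is optimal. At any remaining point covered by (R), we have $V_k=1$ and $Q_h(x)=0$ for some $h$. Then $m(t,x)>\kappa$ by (10), so $Q_h$ is strictly decreasing near $x$. Hence $F_k>0$ just to the left of $x$, and therefore everywhere to its left. □

## 4 A Sharp Threshold for Validity

In this section the support of $\pi$ is the interval $[-K,1+K']$, where $0\le K,K'<\infty$. Put

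$$\rho=1+1/K,\qquad\rho'=1+1/K',\qquad A=\log(1/\alpha),\qquad B=\log(1/\beta),$$

with $1/0=\infty$. Limits are taken along strengths with $A\to\infty$ and $B/A\to q\in(0,\infty)$.

**Theorem 4.1.** *Under these assumptions, the following statements hold for all solutions of Problem P.*

*(a) If $1/\rho'<q<\rho$, then for all sufficiently small $\alpha$, simultaneously for all $M\ge3$, the solutions are valid and of interval type.*

*(b) If $\rho<q\le\rho^2$ and $M\ge3$ is fixed, the size is at least $\alpha^{1-\psi+o(1)}$, where*

$$\psi=\frac{(q-\rho)^2}{\rho^2(1+q)-2\rho q}\in(0,1].$$

*(c) If $q>\rho^2$ and $M\ge3$, the size tends to $1$.*

*(d) If $q>\rho$, then for each sufficiently small $\alpha$ and all sufficiently large $M$, depending on the strength, the first continuation region is disconnected.*

*For $q<1/\rho'$, the reflections of (b)–(d) hold, with the largest type II error probability on $\theta\ge1$ in place of the size.*

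The threshold for validity thus depends only on the endpoints of the support, and it is the same for every $M\ge3$. For support $[-1/2,3/2]$, the optimal tests are eventually valid when $1/3<q<3$. They are eventually invalid when $q>3$ or $q<1/3$, and their size tends to $1$ when $q>9$.

We need first-order information about durations and multipliers. The following lemma is proved in Appendix A.2, by a change of measure in the tradition of Hoeffding (1960) and a three-stage test in the manner of Lorden (1983).

**Lemma 4.1.** *Let $T(\theta)=\min\{2A/\theta^2,\,2B/(1-\theta)^2\}$. Uniformly over $M\ge3$ and over solutions of Problem P,*

$$a=A+o(A),\qquad b=B+o(A),\qquad\int E_\theta|\tau-T(\theta)|\,\pi(d\theta)=o(A).$$

*Moreover, for fixed $\theta$ and $\epsilon\in(0,1)$,*

$$P_\theta\Big(\chi=1,\ \tau\le\frac{2(1-\epsilon)A}{\theta^2}\Big)\to0,\qquad P_\theta\Big(\chi=0,\ \tau\le\frac{2(1-\epsilon)B}{(1-\theta)^2}\Big)\to0.\tag{11}$$

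### 4.1 Below the threshold

**Proof of Theorem 4.1(a).** By reflection, it is enough to show that $q<\rho$ implies (R) and control of the size. No constant in this proof depends on $M$. By Lemma 4.1,

$$\Delta\equiv\min_{0\le u\le K}\{a-u(b-a)\}\ge cA.$$

For $0\le u\le K$, direct substitution gives

$$e^{-a}\ell_{-u}=y^{-u}\,e^{-a+u(b-a)-u(1+u)t/2}\le y^{-u}e^{-\Delta}.\tag{12}$$

*Step 1: property (R).* The case $K=0$ was covered in the proof of Theorem 3.1. For $K>0$ we verify (10), with $\kappa\le1/12$ chosen so that $48\kappa^2q<1$. Suppose $m(t,x)\le\kappa$. Since $V_1\le y$, we may assume $y>\kappa/(K+\kappa)$.

Markov's inequality for $\theta+K$ gives $\pi_{t,x}(\theta\le2\kappa)\ge\kappa/(K+2\kappa)$. If $x\ge3\kappa t$, then $\ell_\eta/\ell_\theta\ge e^{\kappa(x-3\kappa t)}$ for $\theta\le2\kappa$ and $\eta\in[3\kappa,4\kappa]$. Since $\pi([3\kappa,4\kappa])>0$, these two facts force $x\le3\kappa t+C$. The lower bound on $y$ then gives $t\le4b$ for small $\alpha$.

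Consequently $e^{-a}\ell_\theta\le Ce^{24\kappa^2b-a}\le e^{-cA}$ for $0\le\theta\le2\kappa$. By (12), the same bound holds for $-K\le\theta\le0$. These drifts carry a fixed fraction of the posterior, so $g\le e^{-cA}$. As $\log y\le CA$, (6) shows that $V_1\to0$ uniformly over the states considered. This proves (10).

*Step 2: rejections at low values.* Call a rejection *low* if $W(\tau)<1$. Since rejection requires $W(\tau)\ge w(\tau)$, a low rejection has $w(\tau)<1$, $\tau\le2b$, and $W(\tau)\ge-b$. We shall prove that

$$p\equiv\sup_{\theta\le0}P_\theta(\text{low rejection})\le\alpha e^{-cA}.\tag{13}$$

At a state with $y\ge1$ and $x<1$, (12) gives $g\le e^{-\Delta}+e^{1+K'-a}$, so $V_1<1$ by (6). Low rejections therefore occur only at look $M$.

Let $(t,x)$ be the state at look $M-1$, let $h>0$ be the last increment, and suppose that $w\equiv w(t+h)<1$. Put $D=w-x=z\sqrt h$. Lemma 2.4 gives

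$$z^2\le D+1,\qquad h\ge D-1.$$

In particular $x<2$. Let $u\in[0,K]$ maximize $\ell_{-u}(t,x)$. Then $G\le C\ell_{-u}$. From $\phi(z)=2g\sqrt h$ and $h\le2b$ we get

$$a\le D/2-ux-u^2t/2+C\log A.$$

Also,

$$b-a=(t+h)/2-w\ge t/2-x-D/2-1/2.$$

Subtracting $u$ times the second inequality from the first yields

$$\Delta\le a-u(b-a)\le\tfrac12(1+u)(D-ut)+C\log A.$$

Thus $w\ge x+ut+c_1A$ for a constant $c_1>0$. Since $w<1$, the derivative $\partial_u\log\ell_{-u}=-(x+ut)$ is positive, which forces $u=K$. We have shown that

$$X\equiv x+Kt\le w-c_1A<0.\tag{14}$$

It follows that $\ell_\theta(t,x)$ decreases in $\theta\ge-K$, so $\max(1,G)\le\ell_{-K}$. By (7),

$$\bar\Phi(z)\le V_1\le CAe^{-a}\ell_{-K}(t,x).$$

For $\theta\le0$ the function $\ell_\theta(\tau,\cdot)$ is nonincreasing, and $\tau$ and $w$ are known at look $M-1$. Hence

$$\begin{aligned}P_\theta(\text{low rejection})&\le E_0\big[\ell_\theta(\tau,w)\bar\Phi(z);\ \nu=M,\ w<1\big]\\&\le CAe^{-a}E_{-K}\big[\ell_\theta(\tau,w);\ \nu=M,\ w<1\big].\end{aligned}$$

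Fix $\eta>0$ so small that $\eta b\le c_1A/2$ for small $\alpha$. On the event displayed, (14) and $t\le2b$ give

$$\ell_\theta(\tau,w)\le\begin{cases}e^{-\eta c_1A}\,\ell_\theta(t,X),&\theta\le-\eta,\\[2pt] e^{\eta-\eta w}\le e^{\eta-\eta c_1A/2}\,\ell_{-\eta}(t,X),&-\eta\le\theta\le0.\end{cases}$$

Under $P_{-K}$, the variable $X$ is a standard Wiener process evaluated at the stopping time $t=\tau_{M-1}$. Each $\ell_\theta(t,X)$ therefore has expectation at most $1$. Since $a=A+o(A)$, this proves (13).

*Step 3: the size.* Let $\theta\le0$. On rejections that are not low, $\ell_\theta(\tau,W(\tau))\le e^{\theta}$. On low rejections it is at most $e^{b|\theta|}$. For $|\theta|\le1/b$ it follows that

$$P_\theta(\chi=1)\le\alpha-\tfrac12|\theta|(\alpha-p)+2b|\theta|p.$$

For $|\theta|>1/b$ we have $P_\theta(\chi=1)\le\alpha e^{-1/b}+p$. By (13), both bounds are at most $\alpha$ once $\alpha$ is small. □

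### 4.2 Above the threshold

For (b) and (c), it suffices to argue along a subsequence of any given sequence of solutions. By Lemma 4.1 we may then assume that, for $\pi$-almost every $\theta$, $\tau-T(\theta)=o(A)$ in $P_\theta$-probability. Call these drifts *regular*. They are dense in the support. Write $\rho_u=1+1/u$.

**Proof of Theorem 4.1(c).** Choose a regular drift $-u<0$ with $q>\rho_u^2$. Then $T(-u)=2A/u^2$ is smaller than $2B/(1+u)^2$ by a fixed proportion. By (11), $P_{-u}(\chi=0)\to0$. □

The mechanism behind (b) is different. A path with negative drift can remain just inside the continuation region until the interim looks are exhausted. The final critical value is then negative.

**Proof of Theorem 4.1(b).** Choose a regular drift $-u\in(-K,0)$ with $\rho_u<q<\rho_u^2$, and put

$$t_*=\frac{2b}{(1+u)^2},\qquad s=a-\frac{u^2t_*}{2}.$$

Then $s\ge cA$ and $T(-u)=t_*+o(A)$. Let $L=3\{2+(1+u)^2\}^M$, fix a small $\epsilon>0$, and set

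$$t_-=t_*-\epsilon A,\qquad t_+=t_*+L\epsilon A.$$

Let $Q$ be the law under which $W$ has drift $1$ on $(t_-,t_+]$ and drift $-u$ elsewhere, and let $f$ be its mean path. With $Q$-probability tending to one, $|W-f|\le A^{2/3}$ on $[0,t_+]$. We work on this event.

*Step 1: the trial does not stop at an interim look before $t_+$.* The support of $\pi$ is compact and contains $-u$. Hence, uniformly for $0<t\le t_+$,

$$\log\ell_{-u}(t,f(t))-o(A)\le\log G(t,W(t))\le\frac{f(t)^2}{2t}+o(A).\tag{15}$$

For small $\epsilon$ it follows that $\log g\le-s/2$ on $[0,t_+]$, and that $\log g=-s+O(\epsilon A)$ on $[t_-,t_+]$.

Put $d=\log(y/g)$. Since $(t-f(t))^2/t\le(1+u)^2t_-$, the upper bound in (15) gives $d\ge\epsilon A/2$ on $[0,t_+]$. The lower bound gives

$$2d\le(1+u)^2(\epsilon A+t-t_-)+o(A)\qquad\text{on }[t_-,t_+].\tag{16}$$

The logarithms in (6) are $O(A)$, while $g/V_0$ is exponentially small. Thus $V_1<V_0$ along the path.

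*Step 2: the remaining interim looks occur before $t_+$.* By regularity, with $P_{-u}$-probability tending to one there is a look after $t_-$, and the first such look precedes $t_*+\epsilon A$. This event depends only on $U$ and the path up to $t_-$, so it has the same probability under $Q$.

Suppose a look occurs at $t\in(t_-,t_+]$ and at least two looks remain. Consider taking an increment of length $2d$, accepting if $W$ decreases over it, and otherwise applying the test behind (6) to a fresh increment. The error terms of this rule in (4) total at most $2g$.

Since $W(t)/t=-u+O(\epsilon)$, the posterior probability of $\theta>-u/2$ tends to zero. So does the posterior probability that this rule needs its second look, whose length is $O(A)$. Hence $V_2\le g(2d+o(A))$, and the optimal increment is at most $2d+o(A)$.

By (16), each such look multiplies $\epsilon A+t-t_-$ by at most $2+(1+u)^2$. This quantity starts below $3\epsilon A$. The choice of $L$ and Step 1 now show that all $M$ looks are used and that $\tau_{M-1}\le t_+$.

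If look $M$ is the first after $t_-$, then $\tau\le t_*+\epsilon A$. Otherwise (6) and (16) bound the last increment by $2s+C\sqrt\epsilon A$. In either case,

$$\tau\le\tau_*+C\sqrt\epsilon A,\qquad\text{where }\ \tau_*=t_*+2s=2(a+b-2b/\rho_u).\tag{17}$$

*Step 3: changes of measure.* Let $\mathcal E$ be the event that $\nu=M$, that (17) holds, and that $g\le e^{-s/2}$ and $G\ge e^{-\epsilon A}\ell_{-u}$ at look $M-1$. This event is determined at that look, and $Q(\mathcal E)\to1$.

With $Q$-probability tending to one, $\log(dQ/dP_{-u})\le C\epsilon A$. Hence $P_{-u}(\mathcal E)\ge e^{-C\epsilon A}$, and, with $g$ evaluated at look $M-1$,

$$E_0[g;\mathcal E]\ge e^{-a-C\epsilon A}.$$

Lemma 2.4 gives $|z|\le\sqrt h+1$. On $\mathcal E$ we must therefore have $h\ge1$, since otherwise $g\ge\phi(2)/2$. By (9), the conditional $P_0$-density of $W(\tau)$ equals $2g$ at $w(\tau)$. It is at least $2e^{-5/2}g$ on $(w(\tau),w(\tau)+1)$, where the test rejects.

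Put $w_*=w(\tau_*)=2(a-b/\rho_u)<0$ and $\eta=w_*/\tau_*<0$. The function $\ell_\eta(t,w(t)+1)$ decreases in $t$. Using (17), we obtain

$$P_\eta(\chi=1)\ge\exp\Big\{-a+\frac{w_*^2}{2\tau_*}-C\sqrt\epsilon A\Big\}.$$

Finally,

$$\frac{w_*^2}{2\tau_*A}\to\frac{(q-\rho_u)^2}{\rho_u^2(1+q)-2\rho_uq}.$$

Let $\epsilon\downarrow0$, and then let $u\uparrow K$ through regular drifts. □

**Proof of Theorem 4.1(d).** Choose $u\in(0,K)$ with $q>\rho_u$, and consider a look at time $t\in(0,1]$. For $w(t)+1<x<w(t)+2$ we have $y>2$, and the left side of (8) is at least $ce^{u(b-a)-a}\ge e^{cA}$. For small $\alpha$, uniformly in $M$, the procedure therefore rejects on this interval. By Lemma 2.2 it continues near $x=w(t)$ and near $x=0$, and it takes a first look.

It remains to show that, for fixed $(\alpha,\beta)$ and large $M$, every component has $\tau_1\le1$. Let $v_k(\lambda)$ be the value of Problem L with $k$ looks. These functions decrease in $k$ and are uniformly Lipschitz in $\lambda=(\lambda_0,\lambda_1)$. Thus $v_k-v_{k+1}\to0$ uniformly on bounded sets. By (3), the multipliers remain bounded as $M$ varies.

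Suppose a component has $\tau_1>1$. Insert a look at time $1/2$, reject there if $g\ge4$, and otherwise ignore the new observation. On the event $g\ge4$, a remaining risk of at least $2$ is replaced by $1$. Hence

$$v_M-v_{M+1}\ge\lambda_0P_0\{G(1/2,W(1/2))\ge4\lambda_0\}.$$

Since $\lambda_0\ge1$ and $G(1/2,\cdot)$ is unbounded, the right side is bounded away from zero. This is impossible for large $M$. □

## 5 Diffuse Normal Priors at Conventional Strengths

Small error probabilities are not needed for failure. The next theorem applies, for instance, at the strengths $(0.025,0.1)$ and $(0.05,0.2)$.

**Theorem 5.1.** *Fix $M\ge2$ and $0<\alpha<\beta$ with $\alpha+\beta\le1/2$. For each $\sigma$, take any solution of Problem P with $\pi=N(1/2,\sigma^2)$. Then*

$$P_{\sqrt\sigma}(\chi=1)\to0\qquad\text{as }\sigma\to\infty.$$

*For large $\sigma$, the solutions are neither valid nor of interval type.*

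**Proof.** Let $X(t)=W(t)-t/2$, which is a standard Wiener process under $P_{1/2}$. Equation (1) becomes

$$r(\delta)=\sum_{j=0}^{M-1}E_{1/2}\big[h_{j+1}\Gamma(\tau_j,X(\tau_j))\big],\qquad \Gamma(t,X)=\frac{\exp\{\sigma^2X^2/(2+2\sigma^2t)\}}{\sqrt{1+\sigma^2t}}.\tag{18}$$

Define

$$R=\sigma^{1/(2^M-1)},\qquad s_0=\sigma^{-2},\qquad s_{j+1}=R\sqrt{s_j}.$$

Then $s_1=R/\sigma$, $s_M=1$, and $s_j=o(s_{j+1})$ for $j<M$. The same recursion defines the minimax grid of Perchet et al. (2016) for batched bandits. Below, a statement proved for every sequence of components holds uniformly over components.

*Step 1: the multipliers are of order $s_1$.* Consider looking at $s_1,\dots,s_{M-1}$, stopping as soon as $|X(s_j)|>C\sqrt{s_j}$, and otherwise ending with a fresh one-look test of fixed length. Suitable constants make this test meet any fixed positive error bounds. Its prior probability of continuing at $s_j$ is $O(1/(\sigma\sqrt{s_j}))$, so its value of $r$ is $O(s_1)$. By (3), $\lambda_0,\lambda_1=O(s_1)$.

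For any procedure, define

$$S=\sum_{j=0}^{M-1}\frac{h_{j+1}}{R\sqrt{s_0+\tau_j}}.$$

By (18), $E_{1/2}S\le r(\delta)/s_1$. On every path,

$$\frac{\tau_{j+1}}{s_{j+1}}\le\frac{\tau_j}{s_j}+S\sqrt{\frac{s_0+\tau_j}{s_j}},\qquad \tau\le S\sqrt{\frac{s_0+\tau_{M-1}}{s_{M-1}}}.\tag{19}$$

A component has $\tau_1\le r(\delta)\le\min(\lambda_0,\lambda_1)=O(s_1)$. Hence $S$ is tight under $P_{1/2}$, and (19) gives $\tau_{M-1}\to0$ in probability. The likelihood ratios of $P_0$ and $P_1$ to $P_{1/2}$ at look $M-1$ have mean one, so

$$\exp\{\pm X(\tau_{M-1})/2-\tau_{M-1}/8\}\to1\quad\text{in }L^1(P_{1/2}).\tag{20}$$

Call a sequence of components *degenerate* if $\tau_1=o(s_1)$. For such a sequence and fixed $L$, (19) shows that $\tau\le o(1)S$ uniformly on $\{S\le L\}$. On the complement, $\min(\tau,1)\le S/L$. The Hellinger distance $H$ between $P_0$ and $P_1$ on the complete record therefore satisfies

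$$H^2=2E_{1/2}(1-e^{-\tau/8})\le o(1)\,r(\delta)/s_1.\tag{21}$$

In particular, degenerate components have $\alpha(\delta)+\beta(\delta)\to1$.

Some component $\delta^\circ$ has error sum at most $1/2$. It must have $\tau_1\ge cs_1$, so both multipliers are of exact order $s_1$. By symmetry of the prior, $r_M(\beta,\alpha)=r_M(\alpha,\beta)$, and (2) gives $\lambda_0\ge\lambda_1$. Thus $\omega\equiv a-b$ is nonnegative and bounded. Passing to a subsequence, assume that $\omega\to\omega_\infty$.

*Step 2: every component has $\tau_1\ge cs_1$, except that immediate acceptance is possible when $\omega_\infty>0$.*

Suppose first that $\omega_\infty>0$. From $\sqrt{1-\beta(\delta)}\le\sqrt{\alpha(\delta)}+H$ we get

$$\lambda_1(1-\beta(\delta))-\lambda_0\alpha(\delta)\le C\lambda_1H^2.$$

Comparison with immediate acceptance shows that the left side is at least $r(\delta)$. By (21), degenerate components must eventually have $r(\delta)=0$. They then accept, since $\lambda_0>\lambda_1$.

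Suppose next that $\omega_\infty=0$. A degenerate component would have risk at least $(1-o(1))\lambda_0$ in Problem L. We show that $\delta^\circ$ has smaller risk. Write $r(\delta^\circ)=r'+r''$, where $r''$ is the last term of the sum in (18). By (9), the last increment satisfies

$$gh=\tfrac12\{z\phi(z)+yz'\phi(z')\}\le\tfrac12(1+y)\phi(1).$$

Since $E_0y=\lambda_1/\lambda_0\le1$, it follows that $r''\le\phi(1)\lambda_0$.

Put $\gamma=0.99$. Modify $\delta^\circ$ by running its first $M-1$ stages on the process $X(\gamma^2t)/\gamma$. Then take the last increment that it prescribes, without rescaling, and supply the corresponding increment of $X$ to its decision rule.

Under $P_{1/2}$ the supplied record has the same law as before. The limit (20) holds for both procedures, and their last-stage likelihood ratios agree. The error probabilities therefore change by $o(1)$.

Since $\Gamma(\gamma^2t,\gamma X)\le\Gamma(t,X)/\gamma$, the new value of $r$ is at most $\gamma r'+r''/\gamma$. Optimality of $\delta^\circ$ gives $r'\le r''/\gamma+o(\lambda_0)$. Its risk is thus at most

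$$\lambda_0\{\tfrac12+(1+1/\gamma)\phi(1)+o(1)\}<0.99\,\lambda_0.$$

All components have the same risk, so no sequence of them is degenerate.

*Step 3: $\omega\ge cs_2$.* Otherwise $\omega=o(s_2)$ along a subsequence. Then $\omega\to0$, and all components have $\tau_1\ge cs_1$.

For $1\le j<M$, the ratio $|X(\tau_j)|/\sqrt{\tau_j}$ is tight under $P_{1/2}$, being bounded by a sum of $j$ absolute standard normal variables. At look $j$ we therefore have

$$\log y=X(\tau_j)-\omega\to0,\qquad g=O_P\big(1/(R\sqrt{\tau_j})\big).$$

Since $s_2=R\sqrt{s_1}$, it follows that $(1+g)|\log y|\to0$ in probability.

At such a state, a single look of length $h$ reduces the error terms in (4), relative to stopping, by at most $\sqrt h$. For $h\le1$ the reduction is at least $c\sqrt h-C|\log y|$. Taking $\sqrt h$ to be a small multiple of $1/(1+g)$ shows that $V_0-V_1\ge c/(1+g)$.

Thus, with probability tending to one, all $M$ looks are used and the last increment has $\sqrt h\ge c/(1+g)$. By (9), $z'-z\to0$ in probability. Together with (20), this gives $\alpha(\delta)-\beta(\delta)\to0$ uniformly over components. But the solution has strength exactly $(\alpha,\beta)$ with $\alpha<\beta$, a contradiction.

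*Step 4: the first look under $\theta=\sqrt\sigma$.* Consider a component that takes data, so that $\tau_1$ is of exact order $s_1$. Since $\theta^2s_1=R$, with $P_\theta$-probability tending to one $X(\tau_1)$ is positive and of exact order

$$\sqrt{Rs_1}=s_2/\sqrt R=o(\omega).$$

Hence $1-y\ge cs_2\ge c/\sigma$. The formula for $\Gamma$ gives $g\ge\sigma^{-C}e^{cR}$. The posterior second moment is $O(\sigma^2)$, so by Jensen's inequality the integral in (8) is at least $c\sigma^{-2}$. As $R$ is a positive power of $\sigma$, (8) holds and the component accepts.

Under $\theta=\sqrt\sigma$, the probability of acceptance no later than the first look thus tends to one. For a procedure of interval type this probability is nonincreasing in $\theta$, which would contradict the constraint at $\theta=1$. □

## 6 Concluding Remarks

Only one of the two composite error bounds can fail for a given solution. If $\lambda_0\ge\lambda_1$, rejection implies $W(\tau)\ge0$. Then $\ell_\theta\le1$ on the rejection event for every $\theta\le0$, and the size is $\alpha$. If $\lambda_1\ge\lambda_0$, the reflected statement holds. The multipliers produced by a numerical optimization therefore show which tail of the power function has to be checked. Condition (10) and its reflection certify the interval property for any number of looks.

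The results concern the expected-duration criterion, without the additional costs of wrong or late decisions allowed by Leifer and Slud (2002). Theorem 4.1 does not settle the boundary values of $q$ or the threshold for $M=2$, and $\psi$ is established only as a lower bound on the exponent of inflation. Theorem 5.1 does not say how large $\sigma$ must be, so it does not show that any particular published design is invalid. It does show that, even at conventional strengths, optimality under constraints at two points does not ensure error control on the one-sided hypotheses.

## A Appendix

### A.1 Proof of Lemma 2.1

Under $P_0$, write $W(\tau_j)=\sum_{i\le j}\sqrt{h_i}Z_i$, where each $Z_j$ is standard normal and independent of $(h_1,Z_1,\dots,Z_{j-1},h_j)$. An auxiliary normal variable is supplied when $h_j=0$. Conversely, every law of $(h_1,Z_1,\dots,h_M,Z_M,\chi)$ with this property arises from a procedure: skip the zero increments and treat their $Z_j$ as randomization.

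The function $G$ is positive and lower semicontinuous, hence bounded away from zero on compact sets. Along a minimizing sequence, (1) therefore gives tightness of $h_1,h_2,\dots,h_M$ in succession. The independence property passes to weak limits. The quantities $E_0\chi$, $E_0[(1-\chi)\ell_1]$, and (1) are expectations of nonnegative lower semicontinuous functions. Any weak limit is thus a solution, in either problem.

By randomization, $r_M$ is convex on $[0,1]^2$, and it is finite in the interior. A subgradient at $(\alpha,\beta)$ gives (2). We have $r_M(\alpha,\beta)>0$, since a procedure taking no data has error sum $1$. Inserting $(1-\beta,\beta)$ and $(\alpha,1-\alpha)$, where $r_M$ vanishes, shows that $\lambda_0,\lambda_1>0$. Inserting $(\alpha/2,\beta)$ and $(\alpha,\beta/2)$ gives (3).

By (2), every procedure has risk at least $r_M(\alpha,\beta)+\lambda_0\alpha+\lambda_1\beta$ in Problem L. A solution of Problem P has risk at most this value, with equality only if both constraints bind. It therefore solves Problem L and has strength $(\alpha,\beta)$.

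For the converse, a solution of Problem P at the strength of $\delta$ is no worse than $\delta$ in any of the three terms of the risk. □

### A.2 Proof of Lemma 4.1

Consider any procedure satisfying the constraints. For $\theta\ne0$, the first probability in (11) is at most

$$\alpha e^{(1-\epsilon/2)A}+P_\theta\Big(\sup_{t\le2(1-\epsilon)A/\theta^2}\log\ell_\theta(t,W(t))>(1-\epsilon/2)A\Big),$$

which tends to zero. For $\theta=0$ it is at most $\alpha$. Reflection gives the second limit. Since $T\le(\sqrt{2A}+\sqrt{2B})^2$, bounded convergence yields

$$\int E_\theta(T(\theta)-\tau)^+\,\pi(d\theta)=o(A).\tag{22}$$

For an upper bound on $r_M$, look at time $\sqrt A$ and put $\hat\theta=W(\sqrt A)/\sqrt A$. Take a second increment of length $h=(1+\epsilon)T(\hat\theta)$, and let $\sqrt hZ$ be the change in $W$ over it. Reject if $Z^2>2\log(2/\alpha)$. Failing that, accept if $(Z-\sqrt h)^2>2\log(2/\beta)$. If neither occurs, apply a fresh one-look test of strength $(\alpha/2,\beta/2)$.

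This three-look procedure meets the constraints, and its duration is at most $CA$. For each fixed $\theta$ we have $\hat\theta\to\theta$ in probability, and the probability of a third look tends to zero. Bounded convergence and (22) give, uniformly in $M\ge3$,

$$r_M(\alpha,\beta)=\int T\,d\pi+o(A).\tag{23}$$

Equations (22) and (23) imply the assertion about $|\tau-T(\theta)|$.

By (3), $a\le A+o(A)$. The prior charges a neighborhood of $1$ on which $T(\theta)=2A/\theta^2$. Hence (2) and (23) give, for each $\epsilon\in(0,1)$ and small $\alpha$,

$$\lambda_0\alpha^{1-\epsilon}\ge r_M(\alpha,\beta)-r_M(\alpha^{1-\epsilon},\beta)\ge c\epsilon A.$$

Thus $a\ge(1-\epsilon)A$ eventually, uniformly in $M\ge3$. The assertion about $b$ follows by reflection. □
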